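\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\lecx}[1]{\le_{#1\text{-}\mathrm{cx}}}
\newcommand{\lewcx}[1]{\le_{#1\text{-}\mathrm{wcx}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Separation Theorem\\ for the Weak 3-Convex Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be real-valued random variables with finite second moments. Su, Guan, Zou and Hu proved that $X$ precedes $Y$ in the weak $3$-convex order exactly when $Y$ can be reached from $X$ by a $2$-convex step followed by a $3$-convex step. We give a short, self-contained proof. Apart from two trivial cases, the intermediate distribution comes from one formula: the left tail of the maximum of the two integrated distribution functions is dilated by an explicit factor. For integrable random variables, the same construction splits the increasing convex order into a convex step followed by a stochastic step. A pair of three-point distributions shows that the analogous separation fails for the weak $4$-convex order.
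\medskip

\noindent\textbf{MSC2020 subject classification}: 60E15

\noindent\textbf{Keywords}: Stochastic order; Weak 3-convex order; Separation theorem; Integrated distribution function; Dilation
\end{abstract}

\section{Introduction}

A stochastic order often combines two kinds of change in a risk, and a separation theorem says that they can be carried out one after the other. The classical instance is the increasing convex order for integrable random variables, which splits into an increase in size and a mean-preserving increase in variability, taken in either sequence. Proofs were given by \citet{Mak94} and, for nonnegative random variables, by \citet{Mul96}, who built the intermediate distribution through its integrated survival function.

One degree higher, \citet{DLM14} showed for nonnegative random variables that the weak $3$-convex order splits into a $2$-convex step followed by a $3$-convex step. \citet[Theorem 4.1]{SGZH26} extended this to all real-valued random variables with finite second moments. Theirs is the only earlier proof in this generality that we know of. It uses two constructions, according to whether the set where the two integrated survival functions are ordered in a certain way is bounded below. Each construction joins two tails by a line segment. The segment is found by a continuity argument, and the $3$-convex inequality along it is checked by studying how a line can cross a convex function.

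The aim of this paper is to prove the same theorem more simply. We join the two tails directly at one point, and obtain the required second moment by \emph{dilating} the left tail away from that point. A dilation multiplies the area under a graph by a known factor, so the parameter is just a ratio of two integrals. It also raises the graph of an increasing function, so the $3$-convex inequality follows from a pointwise comparison on the left and from the hypothesis on the right. One construction replaces two, and no line segment has to be fitted or analyzed.

Several ingredients come from earlier work. Prescribing an integrated distribution or survival function is the method of \citet{Mul96} and \citet{SGZH26}. From Case 1 of the latter proof we take the idea of using the maximum of the two given functions to the left of a suitable point, and the function of the smaller variable on a right tail. Such a maximum describes the least upper bound in the convex order; see \citet{KR00}. Our contribution is the use of the dilation, together with a choice of its center that works in every nontrivial case. No result from these papers is assumed.

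Section \ref{sect-2} expresses the orders through integrated distribution functions. Section \ref{sect-3} contains the construction and the proof of the theorem. The last two sections are not needed for that proof: Section \ref{sect-4} applies the construction to the increasing convex order, and Section \ref{sect-5} discusses its limits, including a counterexample in degree four.

Monotonicity is always meant in the weak sense. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, denote one-sided derivatives by $D^-$ and $D^+$, and abbreviate $\int_a^b f(t)\,\mathrm{d}t$ to $\int_a^b f$.

\section{Preliminaries}
\label{sect-2}

\subsection{Integrated distribution function}

Let $L^k$ denote the random variables with finite $k$-th absolute moment on a fixed atomless probability space. The \emph{integrated distribution function} of a random variable $X$ with distribution function $F_X$ is
$$
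  \Phi_X(x)=\int_{-\infty}^x F_X=\E[(x-X)_+],\qquad x\in\R .
$$
Tonelli's theorem gives
\begin{equation}
\label{eq-tonelli}
  \int_{-\infty}^x \Phi_X=\frac12\,\E[(x-X)_+^2],\qquad
  \int_x^\infty \E[(X-t)_+]\,\mathrm{d}t=\frac12\,\E[(X-x)_+^2].
\end{equation}
Let $\A$ be the class of increasing, right-continuous functions $p:\R\to[0,\infty)$ with $\int_{-\infty}^0p<\infty$. For $X\in L^2$, the function $\Phi_X$ is convex and belongs to $\A$.

The next two facts are standard; compare \citet[Proposition 2.2]{SGZH26} and \citet[Theorem 2.2]{Mul96}, respectively. We include their proofs.

\begin{proposition}
\label{pr-1}
Let $X,Y\in L^2$ with $\E X=\E Y$. Then $\Phi_Y-\Phi_X$ is integrable on $\R$ and, for all $x\in\R$,
\begin{align*}
  \Phi_Y(x)-\Phi_X(x)&=\E[(Y-x)_+]-\E[(X-x)_+],\\
  2\int_x^\infty(\Phi_Y-\Phi_X)&=\E[(Y-x)_+^2]-\E[(X-x)_+^2],\\
  2\int_{\R}(\Phi_Y-\Phi_X)&=\E[Y^2]-\E[X^2].
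\end{align*}
\end{proposition}

\begin{proof}
The first identity follows from $(x-X)_+=(X-x)_++x-X$ and the same formula for $Y$. With \eqref{eq-tonelli}, it gives integrability and the second identity. For the third, add $2\int_{-\infty}^0(\Phi_Y-\Phi_X)=\E[Y_-^2]-\E[X_-^2]$ to the second identity at $x=0$.
\end{proof}

\begin{proposition}
\label{pr-2}
Let $X\in L^2$, and let $r\in\A$ be convex and equal to $\Phi_X$ on some half-line $[c,\infty)$. Then $r=\Phi_Z$ for some $Z\in L^2$ with $\E Z=\E X$.
\end{proposition}

\begin{proof}
The function $D^+r$ is increasing and right-continuous, and equals $F_X$ on $[c,\infty)$. Also, $0\le D^+r(x)\le r(x+1)\to0$ as $x\to-\infty$. So $D^+r$ is the distribution function of some $Z$, and $\Phi_Z=r$. Now $(Z-c)_+$ is distributed as $(X-c)_+$, while $(c-Z)_+$ has mean $r(c)=\E[(c-X)_+]$ and second moment $2\int_{-\infty}^c r<\infty$. Hence $Z\in L^2$ and $\E Z=\E X$.
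\end{proof}

\subsection{Convex and weak convex orders}

We use the orders of \citet{DLS98,DLM14}, in the form adopted by \citet{SGZH26}.

\begin{definition}
Let $n\ge2$ and $X,Y\in L^{n-1}$. The \emph{weak $n$-convex order} $X\lewcx{n}Y$ means that $\E[X^k]=\E[Y^k]$ for $1\le k\le n-2$ and
$$
  \E[(X-x)_+^{n-1}]\le\E[(Y-x)_+^{n-1}]\quad\text{for all }x\in\R .
$$
The \emph{$n$-convex order} $X\lecx{n}Y$ requires in addition that $\E[X^{n-1}]=\E[Y^{n-1}]$.
\end{definition}

For $n=2$ these are the increasing convex order $\le_{\rm icx}$ and the convex order $\le_{\rm cx}$. Each of $\lecx{2}$, $\lewcx{3}$ and $\lecx{3}$ requires equal means. For $X,Y\in L^2$ with equal means, Proposition \ref{pr-1} shows that
\begin{equation}
\label{eq-orders}
\begin{aligned}
  X\lecx{2}Y&\iff \Phi_X\le\Phi_Y,\\
  X\lewcx{3}Y&\iff \int_x^\infty(\Phi_Y-\Phi_X)\ge0\ \text{ for all }x\in\R,\\
  X\lecx{3}Y&\iff X\lewcx{3}Y\ \text{ and }\int_\R(\Phi_Y-\Phi_X)=0 .
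\end{aligned}
\end{equation}

\section{Separation theorem for the weak 3-convex order}
\label{sect-3}

The construction is contained in the following lemma, which will be applied with $p=\Phi_X$ and $q=\Phi_Y$.

\begin{lemma}
\label{le-dilation}
Let $p,q\in\A$. Suppose that $q-p$ is integrable and $\int_x^\infty(q-p)\ge0$ for all $x\in\R$. Then there is $r\in\A$, equal to one of $p,q$ on a right half-line, such that
\begin{equation}
\label{eq-goal}
  r\ge p,\qquad \int_\R(q-r)=0,\qquad \int_x^\infty(q-r)\ge0\ \text{ for all }x\in\R .
\end{equation}
If $p$ and $q$ are convex, then $r$ can be taken convex.
\end{lemma}

\begin{proof}
Put $g=q-p$, $\delta=\int_\R g\ge0$ and $m=\max\{p,q\}=p+g_+$. If $\delta=0$, take $r=p$. If $g\ge0$, take $r=q$. Otherwise $0<\delta<\int_\R g_+$, so there is $b\in\R$ with $\int_{-\infty}^b g_+=\delta$.

\smallskip
\emph{The center.} If $g<0$ on some nonempty open subinterval of $(-\infty,b)$, let $c$ be any point of it. If not, let $c=b$. In that event $g\ge0$ on $(-\infty,b)$, so $\int_b^\infty g=0$; thus $\int_b^x g\le0$ for all $x>b$, and $g(b)\le0$ by right-continuity. Either way, $c\le b$, $g(c)\le0$ and $\int_{-\infty}^c m\ge\int_{-\infty}^c|g|>0$. Consequently,
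$$
  m(c)=p(c)\qquad\text{and}\qquad
  \theta:=\frac{\int_{-\infty}^c m}{\delta+\int_{-\infty}^c p}\in(0,1].
$$

\emph{The dilation.} Define $r\in\A$ by
\begin{equation}
\label{eq-r}
  r(x)=\begin{cases}
     m\bigl(c+\theta(x-c)\bigr), & x\le c,\\
     p(x), & x\ge c.
  \end{cases}
\end{equation}
Since $m$ is increasing and $\theta\le1$, we have $r\ge m=\max\{p,q\}$ on $(-\infty,c]$. In particular, $r\ge p$ on $\R$. By the choice of $\theta$,
$$
  \int_\R(r-p)=\frac1\theta\int_{-\infty}^c m-\int_{-\infty}^c p=\delta,
$$
that is, $\int_\R(q-r)=0$. Therefore
$$
  \int_x^\infty(q-r)=\begin{cases}
     \int_{-\infty}^x(r-q)\ge0, & x\le c,\\[3pt]
     \int_x^\infty(q-p)\ge0, & x\ge c,
  \end{cases}
$$
and \eqref{eq-goal} holds.

If $p$ and $q$ are convex, then so is $m$, and $r$ is convex on each side of $c$. As $r\ge p$ with equality at $c$, we have $D^-r(c)\le D^-p(c)\le D^+p(c)=D^+r(c)$. Hence $r$ is convex on $\R$.
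\end{proof}

\begin{theorem}[\citealp{SGZH26}]
\label{th-main}
Let $X,Y\in L^2$. Then $X\lewcx{3}Y$ if and only if $X\lecx{2}Z\lecx{3}Y$ for some $Z\in L^2$.
\end{theorem}

\begin{proof}
Suppose $X\lewcx{3}Y$. By Proposition \ref{pr-1}, Lemma \ref{le-dilation} applies to the convex functions $p=\Phi_X$ and $q=\Phi_Y$. By Proposition \ref{pr-2}, the resulting function $r$ equals $\Phi_Z$ for some $Z\in L^2$ with $\E Z=\E X=\E Y$. In view of \eqref{eq-orders}, the relations \eqref{eq-goal} say exactly that $X\lecx{2}Z\lecx{3}Y$.

Conversely, if such a $Z$ exists, then the three means agree and $\int_x^\infty(\Phi_Y-\Phi_X)\ge\int_x^\infty(\Phi_Y-\Phi_Z)\ge0$ for all $x$. So $X\lewcx{3}Y$.
\end{proof}

Formula \eqref{eq-r} is easy to evaluate, as the following example illustrates.

\begin{example}
\label{ex-1}
Let $X$ take the values $-2,1$ with probabilities $1/3,2/3$, and let $Y$ take the values $-1,3$ with probabilities $3/4,1/4$. Both means are zero, and $\delta=(3-2)/2=1/2$. The function $\Phi_Y-\Phi_X$ vanishes on $(-\infty,-2]$, is negative on $(-2,-1/5)$ and is nonnegative afterwards. Thus $X\lewcx{3}Y$, and we may take $c=-1$. On $(-\infty,-1]$ we have $m(x)=\Phi_X(x)=(x+2)_+/3$, with integral $1/6$. Hence $\theta=1/4$, and $r(x)=(x+5)_+/12$ for $x\le-1$. The intermediate variable $Z$ takes the values $-5,-1,1$ with probabilities $1/12,1/4,2/3$.
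\end{example}

\section{Separation theorem for the increasing convex order}
\label{sect-4}

Applied to distribution functions, Lemma \ref{le-dilation} also gives the following classical result, for which \citet[Section 3]{SGZH26} use a separate case analysis. Recall that $Z\le_{\rm st}Y$ means $F_Z\ge F_Y$.

\begin{theorem}[\citealp{Mak94}]
Let $X,Y\in L^1$. Then $X\le_{\rm icx}Y$ if and only if $X\le_{\rm cx}Z\le_{\rm st}Y$ for some $Z\in L^1$.
\end{theorem}

\begin{proof}
For any $X,Y\in L^1$, we have $F_X,F_Y\in\A$, the difference $F_X-F_Y$ is integrable, and
$$
  \int_x^\infty(F_X-F_Y)=\E[(Y-x)_+]-\E[(X-x)_+],\qquad
  \int_\R(F_X-F_Y)=\E Y-\E X .
$$
If $X\le_{\rm icx}Y$, apply Lemma \ref{le-dilation} with $p=F_Y$ and $q=F_X$. Since $r\in\A$ agrees with $F_X$ or $F_Y$ on a right half-line, it is the distribution function of some $Z\in L^1$, and \eqref{eq-goal} reads $X\le_{\rm cx}Z\le_{\rm st}Y$. Conversely, such a $Z$ gives $\int_x^\infty(F_X-F_Y)\ge\int_x^\infty(F_X-F_Z)\ge0$ for all $x$.
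\end{proof}

\section{Discussion}
\label{sect-5}

Both separation theorems above follow from the single formula \eqref{eq-r}. The dilation may enlarge the support to the left, as in Example \ref{ex-1}. Theorem \ref{th-main} places no restriction on the support of $Z$, but the construction is not suited to the variant in which all three variables must be nonnegative.

In the October 2026 version of their paper, \citet[Conjecture 5.1]{SGZH26} conjectured that, for every $n>2$ and $X,Y\in L^{n-1}$, the relation $X\lewcx{n}Y$ implies $X\lecx{(n-1)}Z\lecx{n}Y$ for some $Z\in L^{n-1}$. This fails for $n=4$.

\begin{example}
Let $X$ take the values $-2,0,2$ with probabilities $3/32,20/32,9/32$, and let $Y$ take the values $-1,1,3$ with probabilities $12/32,18/32,2/32$. Then
$$
  \E X=\E Y=\frac38,\qquad \E[X^2]=\E[Y^2]=\frac32,\qquad \E[Y^3]-\E[X^3]=\frac38 .
$$
The function $h(x)=32\bigl(\E[(Y-x)_+^3]-\E[(X-x)_+^3]\bigr)$ is given by
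$$
  h(x)=\begin{cases}
    12+12(x+1)_+^3-3(x+2)_+^3, & x\le0,\\
    18x^2-11x^3, & 0\le x\le1,\\
    2(3-x)_+^3-9(2-x)_+^3, & x\ge1 .
  \end{cases}
$$
It is nonnegative: for $x\le0$ use $(1+s)^3\le4(1+s^3)$ with $s=(x+1)_+$, and for $x\ge1$ use $3-x\ge2(2-x)$. Thus $X\lewcx{4}Y$. Moreover, $h(0)=0$, so $\E[X_+^3]=\E[Y_+^3]$.

Suppose that $X\lecx{3}Z\lecx{4}Y$ for some $Z\in L^3$. The continuous function $x\mapsto\E[(Z-x)_+^2]-\E[(X-x)_+^2]$ is nonnegative, and its integral over $[0,\infty)$ is
$$
  \frac13\bigl(\E[Z_+^3]-\E[X_+^3]\bigr)\le\frac13\bigl(\E[Y_+^3]-\E[X_+^3]\bigr)=0 .
$$
Hence it vanishes on $[0,\infty)$, and $\E[Z_+^3]=\E[Y_+^3]$. Its value and right derivative at $0$ give $\E[Z_+^2]=\E[X_+^2]$ and $\E[Z_+]=\E[X_+]$. Since $Z$ has the first two moments of $X$ and the third moment of $Y$, we obtain
$$
  \E[Z_-]=\E[X_-]=\frac3{16},\qquad \E[Z_-^2]=\E[X_-^2]=\frac38,\qquad \E[Z_-^3]=\E[Y_-^3]=\frac38 .
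$$
These values violate the Cauchy--Schwarz inequality $(\E[Z_-^2])^2\le\E[Z_-]\,\E[Z_-^3]$. So no such $Z$ exists.
\end{example}

\end{document}
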